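# Moreau–Rockafellar Type Equalities for Non-Lipschitz Scalar Integrands on Sobolev Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain and $1<p<\infty$. We study Rockafellar's generalized gradient of

$$F(u)=\int_\Omega f(u(x))\,dx,\qquad u\in W^{1,p}(\Omega),$$

where $f:\mathbb R\to\mathbb R$ is continuous and has at most Sobolev growth. No convexity, Lipschitz condition or regularity is assumed. We prove that

$$(*)\qquad \partial^\uparrow F(u)=\operatorname{cl}\big(\Sigma(u)+M(S_+)-M(S_-)\big)$$

whenever the set $\Sigma(u)$ of summable pointwise derivatives is nonempty. Here $M(S_\pm)$ are cones of positive measures carried by the levels at which the difference quotients of $f$ are unbounded above or below. If these quotients have a one-sided bound of the corresponding growth, then $(*)$ holds at every $u$, without the closure.

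2020 MSC: 49J52, 46E35, 49J53

Key words: generalized gradient, integral functional, directionally Lipschitzian function, Sobolev space.

## 1. Introduction

Let $\Omega$ be a bounded Lipschitz domain in $\mathbb R^n$, let $1<p<\infty$, and let $Y=W^{1,p}(\Omega)$, with dual space $Y^*$. We consider

(1.1) $$F(u)=\int_\Omega f(u(x))\,dx\qquad\text{for all }u\in Y,$$

where $f:\mathbb R\to\mathbb R$ is continuous and

(1.2) $$|f(s)|\le c(1+|s|^q)$$

for some finite $q\ge p$ with $Y\subset L^q(\Omega)$. These assumptions hold throughout. Our aim is to find the exact form taken on $Y$ by the Moreau–Rockafellar rule

(1.3) $$\partial^\uparrow F(u)\subseteq\int_\Omega\partial^\uparrow f(u(x))\,dx .$$

For a smooth energy $E$, a rule of this kind turns the condition $0\in\partial^\uparrow(E+F)(u)$ into an Euler equation. An equality is needed to know whether the two are equivalent.

In 1972, Ioffe and Levin [10] treated convex integrands, and Brezis [2] computed the subdifferential of convex integrals on Sobolev spaces. For locally Lipschitz integrands the inclusion is due to Aubin and Clarke [1] and Clarke [5], with equality in the regular case. Chang [3] carried it over to Sobolev spaces. Rockafellar [13] proved the rule for finite sums of directionally Lipschitzian functions.

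In 1996, Chen and Lai [4] studied (1.3), on a Banach space and on closed subspaces of $L^\infty$, for integrands that are neither convex nor locally Lipschitz. They assumed a one-sided "pseudo Lipschitzian" bound. For equality they also assumed regularity and a summable lower estimate. Correa, Hantoute and Pérez-Aros [6] gave further upper estimates under a Lipschitz-like condition.

On Lebesgue spaces, Giner [9] and Evgeniev [8] obtained equalities without regularity, under pointwise local Lipschitz conditions. Functions in those spaces can be cut and pasted along measurable sets, which is impossible in $Y$. We know of no general exact formula on a Sobolev space for integrands that are neither convex nor locally Lipschitz.

Our formula differs from (1.3) in three ways.

- Where $\nabla u\ne0$, the ordinary derivative $f'(u)$ replaces $\partial^\uparrow f(u)$.
- Each level at which $f$ is not locally Lipschitz contributes measures of a definite sign, or of both signs.
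- At levels where both signs occur, there is no pointwise restriction at all.

Theorem 3.1 determines the closure of the domain of $F^\uparrow(u;\cdot)$ for all $f$ and $u$. It determines $F^\uparrow(u;\cdot)$ and $\partial^\uparrow F(u)$ as soon as one summable pointwise derivative exists. Under a one-sided bound of the type used in [4], this proviso is unnecessary for $\partial^\uparrow F(u)$ (Corollary 3.2). When there is neither such a bound nor a summable derivative, we obtain only the closure of the domain and an upper estimate. We do not treat vector-valued $u$ or integrands depending on $x$.

The upper estimate uses an argument of Marcus and Mizel [11]. The main work is the reverse estimate. We approximate $u$ by piecewise affine functions, along whose sloping parts the integral is differentiable for every continuous $f$. Their steepness is chosen by the optimal profile idea of Modica and Mortola [12].

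Section 2 contains the definitions and two auxiliary propositions. Section 3 gives the main theorem and examples, and Section 4 constructs the approximation.

## 2. Generalized Directional Derivatives and Singular Levels

Since $F$ is continuous on $Y$, its ***generalized directional derivative*** in the sense of Rockafellar [14] is

(2.1) $$F^\uparrow(u;v)=\lim_{\rho\downarrow0}\ \limsup_{w\to u,\ \lambda\downarrow0}\ \inf_{\|h-v\|<\rho}\frac{F(w+\lambda h)-F(w)}{\lambda}.$$

It is lower semicontinuous in $v$. The ***generalized gradient*** is

(2.2) $$\partial^\uparrow F(u)=\{\Lambda\in Y^*\mid\langle\Lambda,v\rangle\le F^\uparrow(u;v)\text{ for all }v\in Y\}.$$

We write $\Lambda\in\hat\partial F(w)$ if $F(w+h)\ge F(w)+\langle\Lambda,h\rangle-o(\|h\|)$, and use the same notation for $f$. Let $\mathcal G$ be the norm closure of the graph of $\hat\partial F$ in $Y\times Y^*$. If $F^\uparrow(u;v)<\beta<\infty$ and $\rho>0$, then by (2.1) there is an open neighborhood $O$ of $u$ such that

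(2.3) $$\langle\Lambda,v\rangle\le\beta+\rho\|\Lambda\|\qquad\text{for all }(w,\Lambda)\in\mathcal G\text{ with }w\in O.$$

We use standard facts on Sobolev functions [7] freely. In particular, lattice operations are continuous on $Y$, and $\nabla u=0$ a.e. on the preimage of any null set. Also $\nabla\psi(u)=\psi'(u)\nabla u$ for Lipschitz $\psi$ (see [11], [15]).

**Definition 2.1.** Let $g_+(s)$ and $g_-(s)$ be the upper and lower limits of $(f(b)-f(a))/(b-a)$ as $a,b\to s$, $a\neq b$. The closed sets of ***singular levels*** are

$$S_+=\{g_+=+\infty\},\qquad S_-=\{g_-=-\infty\},\qquad S_0=S_+\cap S_- .$$

**Remark 2.1.** In the language of [4], $s\notin S_\pm$ means that $f$ is locally pseudo Lipschitzian at $s$ in the direction $\pm1$. Near a point $s\notin S_0$, the function $f$ is the sum of a monotone and a linear function, and $\partial^\uparrow f(s)=[g_-(s),g_+(s)]\cap\mathbb R$. In particular, $f$ is locally of bounded variation off $S_0$.

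For every $s$ and either sign,

(2.4) $$\text{there are }t_j\to s\text{ and }\gamma_j\in\hat\partial f(t_j)\text{ with }\gamma_j\to g_\pm(s).$$

Indeed, $\hat\partial f(t)\subset[g_-(t),g_+(t)]$. Conversely, let $a'<a<b$ and $f(b)-f(a)>k(b-a)$. For small $\tau>0$, the function $f(t)-kt+\tau/(t-a')$ has its minimum over $(a',b]$ at an interior point, and there $f$ has a subgradient greater than $k$. The other sign is symmetric.

**Definition 2.2.** Fix $u\in Y$ and a closed set $S\subset\mathbb R$. Let $V_0(S)$ consist of the bounded $z\in Y$ which vanish a.e. on $\{u\notin A\}$ for some compact $A\subset\mathbb R\setminus S$. Let $V(S)$ be its closure in $Y$. Let $M(S)$ be the cone of positive functionals in $Y^*$ that vanish on $V(S)$.

**Remark 2.2.** For $p>n$, the space $V(S)$ consists of the functions vanishing on $\{x\in\overline\Omega\mid u(x)\in S\}$, and $M(S)$ consists of the finite positive measures on this set. For $p\le n$ the definition replaces vanishing quasi everywhere, so no capacity theory is needed.

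Truncating and multiplying by cutoffs $\chi(u/j)$ shows that $z\in V(S)$ whenever $z=0$ a.e. on $\{\operatorname{dist}(u,S)<\delta\}$ for some $\delta>0$. In particular $V(\varnothing)=Y$. Also $V(S)$ is a lattice ideal: if $z_j\in V_0(S)$, $z_j\to z$, and $y\in Y$ satisfies $0\le y\le|z|$, then $\min(y,|z_j|)\in V_0(S)$ tends to $y$.

**Proposition 2.1.** *Let $z\in Y$, $z\geq0$. If $z\in V(\{t\})$ for every $t\in S$, then $z\in V(S)$.*

**Proof:** For Borel $A\subset\mathbb R$ put $z_A=z1_{\{u\in A\}}$. If $z_A\in Y$, then $\nabla z_A=1_{\{u\in A\}}\nabla z$. Hence the sets $A$ with $z_A\in Y$ form a $\sigma$-algebra $\mathcal A$, on which $A\mapsto z_A$ is countably additive in $Y$.

Let $t\in S$, and let $0\le z_j\in V_0(\{t\})$ tend to $z$. Each $z_j1_{\{u>t\}}$ is the product of $z_j$ and a bounded Lipschitz function of $u$. These functions form a Cauchy sequence in $Y$, so $(t,\infty)\in\mathcal A$. Moreover $z_{\{t\}}=0$.

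Let $J$ be a component of $\mathbb R\setminus S$. Take the minimum of the approximants belonging to its finite endpoints and multiply it by $1_{\{u\in J\}}$. This shows that $z_J\in V(S)$. Hence $z_{\mathbb R\setminus S}\in V(S)$, and it remains to prove $z_S=0$.

The algebra $\mathcal A$ contains the intersection of $S$ with every interval. Since $z_{\{t\}}=0$ for $t\in S$, for any $\tau>0$ we can split $S$ into finitely many such sets $A_i$ with $|\{z_{A_i}\ne0\}|<\tau$. The Sobolev and Hölder inequalities give $\|z_{A_i}\|_{L^p}^p\le C\tau^a\|z_{A_i}\|^p$ for some $a>0$. Sum over $i$ and let $\tau\to0$. Q.E.D.

Call a continuous function $w$ ***piecewise affine*** if finitely many disjoint bounded open convex polyhedra $P$ cover almost all of $\Omega$, and $w$ is affine on each piece $P\cap\Omega$. A piece is ***flat*** if $w$ is constant on it.

For a bounded polyhedral set $P$ and an affine function $\ell$ with gradient $\xi\ne0$, put $e=\xi/|\xi|^2$ and

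(2.5) $$\langle\Lambda_{P,\ell},h\rangle=\int_{\partial^*(P\cap\Omega)}f(\ell)\,h\,(e\cdot\nu)\,d\mathcal H^{n-1}-\int_{P\cap\Omega}f(\ell)\,(e\cdot\nabla h)\,dx .$$

Here $\partial^*$ is the reduced boundary and $\nu$ is the outer normal. For smooth $f$ this equals $\int_{P\cap\Omega}f'(\ell)h$.

The functional $\Lambda_{P,\ell}\in Y^*$ is additive in $P$ and is unchanged when a constant is added to $f$. It is norm continuous in $\ell$, and in $f$ under locally uniform convergence. If $f$ has bounded variation on the relevant range, integration by parts along lines gives

(2.6) $$\langle\Lambda_{P,\ell},h\rangle=\frac1{|\xi|}\int\Big(\int_{P\cap\Omega\cap\{\ell=t\}}h\,d\mathcal H^{n-1}\Big)df(t).$$

**Definition 2.3.** A ***model pair*** $(w,\Lambda)$ consists of a piecewise affine $w$ and a functional

$$\Lambda=\sum_{\text{nonflat}}\Lambda_{P,w}+\sum_{\text{flat}}\gamma_P1_{P\cap\Omega}.$$

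On a flat piece with value $s$ we require that either $\gamma_P\in\hat\partial f(s)$, or $s\notin S_0$ and $g_-(s)\le\gamma_P\le g_+(s)$.

A ***sheet*** is a measure $\pm\theta\,\mathcal H^{n-1}|_{\{w=t\}}$, where $t\in S_\pm$ and $\theta\ge0$ is piecewise affine with compact support in a nonflat piece. A finite sum of sheets is ***admissible*** if the functions $\theta$ have disjoint supports.

**Proposition 2.2.** *Let $(w,\Lambda)$ be a model pair.*

(a) *$(w,\Lambda+\mu)\in\mathcal G$ for every admissible $\mu$.*

(b) *Suppose that* (2.3) *holds and $w\in O$. For every convex cone $\mathcal M\ni0$ of admissible measures there is $h\in Y$ with*

$$\|h-v\|\le\rho,\qquad\langle\Lambda,h\rangle\le\beta,\qquad\langle\mu,h\rangle\le0\ \text{ for all }\mu\in\mathcal M .$$

**Proof:** (a). We consider three cases of increasing generality.

*Case 1: $\mu=0$, and $\gamma_P\in\hat\partial f(s)$ on every flat piece.* We show that $\Lambda\in\hat\partial F(w)$. Cutting off $f$ at distance more than 1 from the range of $w$ changes $F(w+h)$ by $O(\|h\|^q)$. So we may assume that $f$ has compact support, with bounded modulus of continuity $\omega$.

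On a flat piece we use $f(s+r)\ge f(s)+\gamma_Pr-\tau|r|-C_\tau|r|^p$, which holds for every $\tau>0$. On a nonflat piece let $\Psi'=f$. Since $e\cdot\nabla\Psi(\ell+h)=f(\ell+h)(1+e\cdot\nabla h)$, we have

$$\int_{P\cap\Omega}f(\ell+h)=\int_{\partial^*(P\cap\Omega)}\Psi(\ell+h)\,e\cdot\nu-\int_{P\cap\Omega}f(\ell+h)\,e\cdot\nabla h .$$

Subtract the value at $h=0$ and the linear term (2.5). The remainder is at most a constant times

$$\int_{\partial^*(P\cap\Omega)}\omega(|h|)|h|+\int_{P\cap\Omega}\omega(|h|)|\nabla h|,$$

which is $o(\|h\|)$ by the trace theorem and Hölder's inequality.

*Case 2: $\mu=0$.* For each flat value $s\notin S_0$, choose a finite endpoint $\gamma(s)$ of $[g_-(s),g_+(s)]$. Take $t_j\to s$ and $\gamma_j\to\gamma(s)$ as in (2.4). Let $\chi_s$ be a tent function equal to 1 at $s$ and to 0 at the other flat values, and replace $w$ by

$$w+\sum_s(t_j(s)-s)\chi_s(w).$$

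By Case 1 and the continuity of (2.5), this proves the assertion with $\gamma(s)$ in place of $\gamma_P$.

To pass from $\gamma(s)$ to $\gamma_P$, suppose for instance that $\gamma(s)=g_-(s)<\gamma_P$. Take $t_j'\to s$ and $\gamma_j'\to g_+(s)$ as in (2.4). Let $D\subset P\cap\Omega$ be a closed cube. Let $D_j\subset D$ be a box with the same base and relative height $\theta_j\le1$, where $\theta_j(\gamma_j'-\gamma_j)\to\gamma_P-\gamma(s)$.

Change the value $t_j$ to $t_j'$ on $D_j$, and join the two values by affine ramps of slope 1 around $D_j$. The volume of the ramps and the oscillation of $f$ on them tend to zero, so by (2.5) they contribute $o(1)$ in norm. The new term $(\gamma_j'-\gamma_j)\int_{D_j}h$ differs from $(\gamma_P-\gamma(s))\int_Dh$ by at most

$$C\operatorname{diam}(D)\int_D|\nabla h|+o(1)\|h\| .$$

Doing this in finitely many disjoint small cubes which nearly fill $P\cap\Omega$ proves the assertion.

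*Case 3: general $\mu$.* The supports are disjoint, so the sheets can be treated separately. Let $w=\ell$ on the piece concerned. Take $t_j\to t$ and $\gamma_j\to\pm\infty$ as in (2.4), put $\tau_j=|\xi|/|\gamma_j|$, and replace $\ell$ by

$$\max\{\ell-\tau_j\theta,\ \min(\ell,t_j)\}.$$

The resulting functions tend to $w$ in $Y$. They are flat on $E_j=\{t_j<\ell<t_j+\tau_j\theta\}$, where we use the subgradient $\gamma_j$.

The nonflat parts contribute two expressions of the form (2.5). One is for $\ell$ and $f(\min(\cdot,t_j))$, and the other is for $\ell-\tau_j\theta$ and $f(\max(\cdot,t_j))$. Their sum tends to $\Lambda_{P,\ell}$ in norm.

The line in direction $\xi$ through $x\in\{\ell=t\}$ meets $E_j$ in an interval of length $(\theta(x)+o(1))/|\gamma_j|$, at distance $o(1)$ from $x$, uniformly in $x$. Hence $\gamma_j1_{E_j}$ tends to the sheet in $Y^*$. Now apply Case 2.

(b). By (a) and (2.3), $\min_{\|h-v\|\le\rho}\langle\Lambda+\mu,h\rangle\le\beta$ for all $\mu\in\mathcal M$. The ball is weakly compact, so the minimax theorem gives one $h$ that serves for all $\mu$. Since $\mathcal M$ is a cone, the conclusion follows. Q.E.D.

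## 3. Integral Functionals on $W^{1,p}(\Omega)$

Fix $u\in Y$.

**Definition 3.1.** For almost every $x$ put

$$\zeta_\pm(x)=\begin{cases}f'(u(x))&\text{if }u(x)\notin S_0,\ \nabla u(x)\ne0,\\ g_\pm(u(x))&\text{if }u(x)\notin S_0,\ \nabla u(x)=0,\\ 0&\text{if }u(x)\in S_0.\end{cases}$$

Let $\Sigma(u)$ be the set of measurable $\zeta$ with $\zeta_-\le\zeta\le\zeta_+$ a.e. and $|\zeta|\in Y^*$. The last condition means that $\int|\zeta h|\le C\|h\|$ on $Y$. Put

$$K=\{v\in Y\mid v^+\in V(S_+),\ v^-\in V(S_-)\},$$

and define $K_0$ in the same way with $V_0$ in place of $V$. Finally let

$$\Phi(v)=\int_{\{v>0\}}\zeta_+v\,dx+\int_{\{v<0\}}\zeta_-v\,dx .$$

By Remark 2.2, $K$ is a closed convex cone, and

(3.1) $$\text{each }v\in K\text{ is a limit of }v_j\in K_0\text{ with }v_j^\pm\le v^\pm .$$

We can now state the main result.

**Theorem 3.1.** *Let $f$ be continuous and satisfy* (1.2), *and let $u\in Y$.*

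(a) *$F^\uparrow(u;v)\le\Phi(v)<+\infty$ for all $v\in K_0$.*

(b) *$F^\uparrow(u;v)=+\infty$ for all $v\notin K$. Thus $K$ is the closure of the domain of $F^\uparrow(u;\cdot)$.*

(c) *If $\Sigma(u)\ne\varnothing$, then $F^\uparrow(u;v)=\Phi(v)$ for all $v\in K$, and*

(3.2) $$\partial^\uparrow F(u)=\operatorname{cl}\big(\Sigma(u)+M(S_+)-M(S_-)\big),$$

*the closure being taken in the norm of $Y^*$.*

**Remark 3.1.** The set $\Sigma(u)$ takes the place of the integral in (1.3). For $p>n$, the condition $|\zeta|\in Y^*$ just means $\zeta\in L^1$.

The hypothesis of (c) holds if, for a.e. $x$, one has $f(u(x)+r)-f(u(x))\ge-k(x)|r|$ for small $r$, where $0\le k\in Y^*$. Indeed, the point of $[\zeta_-,\zeta_+]$ nearest to zero then has modulus at most $k$. This estimate is the analogue of the one that [4] requires, together with regularity, for equality.

***Proof of Theorem* 3.1.** (a). Let $v\in K_0$, $w_k\to u$ and $\lambda_k\downarrow0$. We may pass to subsequences, so assume that $w_k\to u$ a.e. Let $0\le\chi\le1$ be smooth, equal to 1 near 0, and supported in a small interval. Then $v_k=\chi(w_k-u)v\to v$ in $Y$, because $v$ is bounded. Put

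$$q_k=\frac{f(w_k+\lambda_kv_k)-f(w_k)}{\lambda_k}.$$

On $\{\pm v>0\}$, the function $u$ takes its values in a compact set disjoint from $S_\pm$. Hence $q_k\le C|v|$ for large $k$, if the support of $\chi$ is small enough. The integrand of $\Phi(v)$ has the same bound.

On $\{\nabla u=0\}\cup\{v=0\}$, the definition of $g_\pm$ shows that $\limsup q_k$ is at most that integrand. By Fatou's lemma, it remains to show that $q_k\to f'(u)v$ in measure on $\{\nabla u\ne0,\ u\notin S_0\}$.

Let $A\subset\mathbb R\setminus S_0$ be a compact set on which $f'$ is continuous and the difference quotients converge uniformly. By the theorems of Lusin and Egorov, such sets exhaust $\mathbb R\setminus S_0$ up to a null set. Put $\psi(s)=|A\cap(-\infty,s)|$. Lower semicontinuity of the total variation along $\psi(w_k)\to\psi(u)$ gives

$$\int_{\{u\in A\}}|\nabla u|\le\liminf_k\int_{\{w_k\in A\}}|\nabla w_k|=\liminf_k\int_{\{w_k\in A\}}|\nabla u| .$$

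Since $A$ is closed, $|\{w_k\in A,\ u\notin A\}|\to0$. It follows that $\int_{\{u\in A,\ w_k\notin A\}}|\nabla u|\to0$. This gives the required convergence on $\{u\in A,\ \nabla u\neq0\}$, and proves (a).

(b). Let $F^\uparrow(u;v)<\beta<\infty$, $t\in S_+$ and $\rho>0$, and take $O$ as in (2.3). The functions

$$u_\delta=t+\operatorname{sgn}(u-t)\,(|u-t|-\delta)^+$$

tend to $u$ as $\delta\downarrow0$. Fix $\delta$ with $u_\delta\in O$, and note that $u_\delta=t$ on $E=\{|u-t|\le\delta\}$.

Let $\varphi$ be an odd, periodic, continuous zigzag function with isolated zeros. Put $w_k=z_k+k^{-2}\varphi(kx_1)$, where $z_k$ is piecewise affine and $\|z_k-u_\delta\|<k^{-3}$. After adding a small affine function to $z_k$, we may assume that $w_k$ has no flat piece, and that $\{w_k=t\}$ meets the interfaces between pieces in an $\mathcal H^{n-1}$-null set. Then $w_k\to u_\delta$, and $1_{\{w_k>t\}}\to\frac12$ weakly\* in $L^\infty(E)$.

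Apply Proposition 2.2(b) to the cone of sums of positive sheets at level $t$, one in each piece. We obtain $h_k$ with $\|h_k-v\|\le\rho$ whose trace on $\{w_k=t\}$ is nonpositive. Therefore the functions $h_k^+1_{\{w_k>t\}}$ belong to $Y$ and are bounded there.

Along a subsequence, $h_k\to h$ weakly in $Y$, and both $h_k^+$ and $h_k^+1_{\{w_k>t\}}$ converge in $L^p$ and a.e. At almost every point the second limit is $0$ or $h^+$. On $E$ it also equals $h^+/2$. Thus $h^+=0$ on $E$, so $h^+\in V(\{t\})$, while $\|h-v\|\le\rho$.

Letting $\rho\to0$ gives $v^+\in V(\{t\})$. By Proposition 2.1, $v^+\in V(S_+)$. Negative sheets give $v^-\in V(S_-)$ in the same way.

(c). Fix $\zeta_0\in\Sigma(u)$ and $v\in K$. The expression

$$\Phi(v)-\langle\zeta_0,v\rangle=\int(\zeta_+-\zeta_0)v^++\int(\zeta_0-\zeta_-)v^-$$

is increasing in $v^+$ and $v^-$. So (3.1), part (a) and lower semicontinuity give $F^\uparrow(u;v)\le\Phi(v)$.

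Theorem 4.1 below, together with (2.3), gives $F^\uparrow(u;v)\ge\langle\zeta,v\rangle$ for every $\zeta\in\Sigma(u)$. Take $\zeta=\min(\zeta_+,\zeta_0+j)$ on $\{v>0\}$ and $\zeta=\max(\zeta_-,\zeta_0-j)$ elsewhere. By monotone convergence, $\sup_{\zeta\in\Sigma(u)}\langle\zeta,v\rangle=\Phi(v)$. Hence $F^\uparrow(u;v)=\Phi(v)$.

Finally, $M(S_+)$ is the polar of the closed convex cone $\{v\mid v^+\in V(S_+)\}$, and $-M(S_-)$ is the polar of $\{v\mid v^-\in V(S_-)\}$. So the convex set on the right of (3.2) has support function $\Phi$ on $K$ and $+\infty$ elsewhere. This function is $F^\uparrow(u;\cdot)$, and $Y$ is reflexive, so (3.2) follows. Q.E.D.

**Corollary 3.2.** *Suppose in addition that $g_-(s)\ge-c(1+|s|^{q-1})$ for all $s$. Then for every $u\in Y$,*

(3.3) $$\partial^\uparrow F(u)=\Sigma(u)+M(S_+).$$

*In particular, $\partial^\uparrow F(u)\neq\varnothing$ if and only if $|\zeta_-|\in Y^*$. The symmetric statement holds when $g_+(s)\le c(1+|s|^{q-1})$.*

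**Proof:** Here $S_-=S_0=\varnothing$, and Theorem 3.1(c) gives the inclusion $\supseteq$.

Let $\Lambda\in\partial^\uparrow F(u)$. By Theorem 3.1(a), $\int\zeta_-z\le\langle\Lambda,z\rangle$ for $0\le z\in V_0(\varnothing)$. The negative part of $\zeta_-$ belongs to $L^{q'}$, so Fatou's lemma extends this to all $z\ge0$ in $Y$. Hence $|\zeta_-|\in Y^*$, and $\Lambda'=\Lambda-\zeta_-$ is positive. For $z\in V_0(S_+)$, part (a) also gives

$$\langle\Lambda',z\rangle\le\langle\Lambda',z^+\rangle\le\int(\zeta_+-\zeta_-)z^+ .$$

Apply the Hahn–Banach theorem in $L^1$ of the $\sigma$-finite measure $(\zeta_+-\zeta_-)1_{\{u\notin S_+\}}dx$. We obtain a function $\varphi$ with $0\le\varphi\le\zeta_+-\zeta_-$, vanishing on $\{u\in S_+\}$, which represents $\Lambda'$ on $V_0(S_+)$.

Let the Lipschitz functions $\chi_j\ge0$ have compact support in $\mathbb R\setminus S_+$ and increase to 1 there. For $y\ge0$ in $Y$, testing with $\min(y,j\chi_j(u))$ gives $\int\varphi y\le\langle\Lambda',y\rangle$. Therefore $\zeta_-+\varphi\in\Sigma(u)$ and $\Lambda'-\varphi\in M(S_+)$. Q.E.D.

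**Example 1.** Let $f(s)=\sqrt{s^+}$, the model integrand of [4], and put $\zeta_0=1_{\{u>0\}}/(2\sqrt u)$. By (3.3),

$$\partial^\uparrow F(u)=\zeta_0+M(\{0\})\quad\text{if }\zeta_0\in Y^*,$$

and $\partial^\uparrow F(u)=\varnothing$ otherwise.

Measure terms are also needed in [4, Theorem 4.1]. Consider the same integrand on $C[0,1]\subset L^\infty$. Taking $w=0$ in (2.1) shows that $F^\uparrow(0;v)\ge0$ for all $v$, and that $F^\uparrow(0;v)=+\infty$ if $v(\frac12)>0$. So the Dirac mass at $\frac12$ belongs to $\partial^\uparrow F(0)$, although it has no summable density.

**Example 2.** Let $f$ be the Cantor function and $C$ the Cantor set. Then $\partial^\uparrow F(u)=M(C)$ for every $u$. Thus $0\in\partial^\uparrow F(u)$ even for $u(x)=x$ on $(0,1)$, where $F$ is Fréchet differentiable and its derivative is the Cantor measure.

**Example 3.** If $f$ is nowhere differentiable, then $S_0=\mathbb R$, and (3.2) gives $\partial^\uparrow F(u)=Y^*$ for all $u$. If $f(s)=-\sqrt{|s|}$, then $\partial^\uparrow F(0)=Y^*$ although $\partial^\uparrow f(0)=\varnothing$.

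## 4. Approximation by Piecewise Affine Functions

The following theorem completes the proof of Theorem 3.1(c). Its proof uses only Section 2 and Definition 3.1.

**Theorem 4.1.** *There is a constant $C$, depending only on $\Omega$ and $p$, with the following property. If* (2.3) *holds, $u\in O$ and $\zeta\in\Sigma(u)$, then*

(4.1) $$\langle\zeta,v\rangle\le\beta+C\rho\,\big\|1+|\zeta|\big\|_{Y^*}.$$

**Remark 4.1.** We replace $u$ on each cube of a fine grid by an affine function, called its target, and join the targets by thin ramps. Away from $S_0$, the ramps are steep where $f$ varies quickly, so they contribute little to the derivative. Near $S_0$ this is not available. There we make the target cross a level in $S_0$, and Proposition 2.2 forces the test function to be small.

***Proof of Theorem* 4.1.**

**Step 1: Reduction to bounded $u$.** Minimize $f(t)+c'j^{q-2}(t-2j)^2$ on $[j,3j]$, with $c'$ large. The minimum is interior, and gives a level at which $f$ has a subgradient of modulus $O(j^{q-1})$. Do the same in $[-3j,-j]$, and truncate $u$ at these two levels to get $u_j\to u$.

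On the truncated parts, replace $\zeta$ by these subgradients, or by 0 if the level is in $S_0$. This gives $\zeta_j\in\Sigma(u_j)$. The new values are bounded by a constant times $|u|^{q-1}1_{\{|u|\ge j\}}$, which tends to 0 in $L^{q'}$. Hence (4.1) for $(u_j,\zeta_j)$ implies (4.1) for $(u,\zeta)$.

From now on $u$ is bounded. The values of the targets and ramps below will lie in a fixed bounded interval. Let $\omega$ be the modulus of continuity of $f$ on that interval. Fix $0<\eta<\frac14$, let $\varepsilon\to0$ along a sequence, and put $\delta=\varepsilon+\sqrt{\omega(\varepsilon)}$. Constants $C$ depend only on $\Omega$ and $p$.

**Step 2: The targets.** Consider the closed cubes $Q$ of a grid of side $\varepsilon$ which meet $\Omega$. Let $N(Q)$ be the set of those touching $Q$, including $Q$ itself. Call $Q$ interior if $Q\subset\Omega$. Assign to each $Q$ an interior cube $Q^*$ at distance at most $C\varepsilon$, with $Q^*=Q$ if $Q$ is interior.

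Fix $L=L(\Omega)$ so that, whenever $Q',Q''\in N(Q)$, the ball of radius $L\varepsilon$ about the center of $Q'^*$ contains $3Q$ and $Q''^*$. Let $B_Q'$ be the ball of radius $10L\varepsilon$ about the center of $Q$. Since $\Omega$ is Lipschitz, there is a concentric ball $B_Q\supset B_Q'$ of radius $C\varepsilon$ such that

(4.2) $$\inf_{a\in\mathbb R}\int_{\Omega\cap B_Q'}|z-a|\le C\varepsilon\int_{\Omega\cap B_Q}|\nabla z|\qquad\text{for all }z\in W^{1,1}(\Omega).$$

Put

$$\alpha_Q=\delta+\Big(\varepsilon^{-n}\int_{\Omega\cap B_Q}|\nabla u|^p\Big)^{1/p},\qquad b_Q=1+\varepsilon^{-n}\int_{\Omega\cap B_Q}|\zeta| .$$

Let $Q$ be interior, with center $c_Q$. Write $(z)_Q$ for the mean of $z$ on $Q$, and put $\xi_Q=(\nabla u)_Q$. Choose $y_Q\in Q$ so that $s_Q=u(y_Q)$ and $\gamma_Q=\zeta(y_Q)$ have these properties:

- both $\{u\le s_Q\}$ and $\{u\ge s_Q\}$ occupy at least a quarter of $Q$;
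- $|\gamma_Q-(\zeta)_Q|\le3\,(|\zeta-(\zeta)_Q|)_Q$;
- either $s_Q\in S_0$ or $g_-(s_Q)\le\gamma_Q\le g_+(s_Q)$.

Such a point exists, because the three conditions hold on at least one half, at least two thirds, and almost all of $Q$, respectively.

Let $H_Q$ be the convex hull of the numbers $s_{Q'}$ for interior $Q'\subset B(c_Q,L\varepsilon)$. Let $J_Q$ be the closed interval with center $(u)_Q$ and radius $L\varepsilon|\xi_Q|$. The target $\ell_Q$ is defined in three cases.

(i). $Q$ is ***singular*** if $H_Q\cap S_0\neq\varnothing$. Then $\ell_Q(x)=s+\xi\cdot(x-c_Q)$, where $s$ is a point of $S_0$ nearest to $(u)_Q$. We take $\xi=\xi_Q$ if $|\xi_Q|\ge\delta$, and $\xi=\delta e_1$ otherwise.

(ii). $Q$ is ***sloped*** if it is not singular, $\xi_Q\ne0$, the gradient $\nabla u$ is nonzero on more than half of $Q$, and

$$s_Q\in J_Q,\qquad J_Q\cap S_0=\varnothing,\qquad\operatorname{Var}(f;J_Q)\le(1+(|\zeta|)_Q)\,|J_Q| .$$

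Then $\ell_Q(x)=(u)_Q+\xi_Q\cdot(x-c_Q)$.

(iii). Otherwise $Q$ is ***flat***, and $\ell_Q\equiv s_Q$. In this case $s_Q\notin S_0$.

A cube which is not interior receives the type, the target and the number $\gamma$ of $Q^*$.

Let $I_Q$ be the smallest interval containing $\ell_{Q'}(3Q)$ for all $Q'\in N(Q)$. By (4.2), all the means and values $s_{Q'}$ in $B'_Q$ differ by at most $C\varepsilon\alpha_Q$. Hence, for a constant $C_1=C_1(\Omega,p)$,

(4.3) $$|I_{Q'}|\le C_1\varepsilon\alpha_Q\qquad\text{for all }Q'\in N(Q).$$

**Step 3: The ramps.** Say that $Q$ is of the *first kind* if $N(Q)$ contains a singular cube, and of the *second kind* otherwise. We define a decreasing piecewise affine map $\pi_Q$ of an interval $[0,\tau_Q]$ onto $I_Q$, with $\tau_Q\le\eta\varepsilon$.

For the first kind, $\pi_Q$ is affine and $\tau_Q=\eta\varepsilon$. Its slope has modulus $|I_Q|/(\eta\varepsilon)\ge\delta$.

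Let $Q$ be of the second kind. Then $I_Q$ is covered by $H_{Q^*}$ and the intervals $J_{Q'^*}$ of the sloped cubes $Q'\in N(Q)$. So $I_Q$ misses $S_0$. We claim that

(4.4) $$\int_{I_Q}\big(1+|f'|/b_Q\big)^{1/p'}dt\le C\varepsilon\alpha_Q .$$

On each $J_{Q'^*}$, Hölder's inequality and (ii) bound the integral by $2|J_{Q'^*}|$. For $H=H_{Q^*}$, put

$$\Theta_j(s)=\int_{H\cap(-\infty,s)}\min\{j,(1+|f'|/b_Q)^{1/p'}\}\,dt .$$

The function $\Theta_j(u)$ vanishes on a quarter of some cube in $B_Q'$, and equals $\sup\Theta_j$ on a quarter of some cube in $B_Q'$. Moreover $\zeta=f'(u)$ a.e. on $\{u\in H,\ \nabla u\ne0\}$. So (4.2) and Hölder's inequality give

$$\sup\Theta_j\le C\varepsilon^{1-n}\int_{\Omega\cap B_Q}(1+|\zeta|/b_Q)^{1/p'}|\nabla u|\le C\varepsilon\alpha_Q .$$

Letting $j\to\infty$ proves (4.4).

Divide $I_Q$ into equal small intervals $I$, and put $m=\operatorname{Var}(f;I)/|I|$ on each of them. As the mesh tends to zero, $m\to|f'|$ a.e. and $m$ stays bounded in $L^1$. Since $1/p'<1$, the integrals of $(1+m/b_Q)^{1/p'}$ converge to the integral in (4.4). After enlarging $C_1$, we can therefore fix a mesh for which

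$$\int_{I_Q}(1+m/b_Q)^{1/p'}dt\le C_1\varepsilon\alpha_Q .$$

Let $\pi_Q$ pass through the level $t$ with slope $-\kappa(t)$, where

$$\kappa(t)=\frac{C_1\alpha_Q}{\eta}\Big(1+\frac{m(t)}{b_Q}\Big)^{1/p}.$$

Then $\tau_Q=\int_{I_Q}dt/\kappa\le\eta\varepsilon$, and

(4.5) $$\int_{I_Q}\kappa^{p-1}dt\le C\eta^{1-p}\varepsilon\alpha_Q^p,\qquad\int_{I_Q}\frac{|df|}{\kappa}=\int_{I_Q}\frac m\kappa\,dt\le\eta\varepsilon b_Q .$$

By (4.3), $\kappa$ is at least the slope of the ramp of any neighboring cube of the first kind.

Let $d_Q$ be the distance to $Q$ in the maximum norm, and define

$$w(x)=\max_{Q:\ d_Q(x)\le\tau_Q}\ \min\{\ell_Q(x),\pi_Q(d_Q(x))\}.$$

On $Q$, the term belonging to $Q$ equals $\ell_Q$. Where $d_Q=\tau_Q$, it is at most every neighboring target. Hence $w$ is continuous and piecewise affine. Moreover,

(4.6) $$\ell_Q\le w\le\max_{Q'\in N(Q)}\ell_{Q'}\ \text{ on }Q,\qquad w=\ell_Q\ \text{ on }(1-2\eta)Q .$$

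Fix an ordering of the targets $\ell_Q$, with domains $\{d_Q\le\tau_Q\}$, and of the ramps $\pi_Q(d_Q)$, with domains $\{0<d_Q\le\tau_Q\}$. Assign each point to the first of these functions which agrees with $w$ there. Using $\gamma_Q$ on the set assigned to a flat target, we obtain a model pair $(w,\Lambda)$. Write

$$\Lambda=\Lambda^0+\Lambda^1+\Lambda^2 .$$

Here $\Lambda^0$ comes from the flat and sloped targets, $\Lambda^1$ from the singular targets and the ramps of the first kind, and $\Lambda^2$ from the ramps of the second kind.

**Step 4: Estimates for $\Lambda$.** Extend each $h\in Y$ to $\mathbb R^n$ by a fixed extension operator, and put

$$[h]_Q=\varepsilon^{-n}\int_{B_Q}(|h|+\varepsilon|\nabla h|),\qquad Z=\big\|1+|\zeta|\big\|_{Y^*}.$$

For any direction, take the supremum of $|h|$ on each chord of $3Q$ in that direction. The integral of these suprema over the chords is at most $C\varepsilon^{n-1}[h]_Q$. The same bound therefore holds for the integral of $|h|$ over a hyperplane section of $3Q$, or over $\partial\Omega\cap3Q$.

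We also have

(4.7) $$\sum_Q\varepsilon^nb_Q[h]_Q\le CZ\|h\| .$$

To see this, let $\varphi_\varepsilon=\varepsilon^{-n}\varphi(\cdot/\varepsilon)$, where $0\le\varphi\in C_c^\infty$ equals 1 on a large ball. The function $\tilde h=\varphi_\varepsilon*(|h|+\varepsilon|\nabla h|)$ satisfies $\|\tilde h\|\le C\|h\|$, and $\tilde h\ge[h]_Q$ on $B_Q$. The balls $B_Q$ have bounded overlap, so the sum is at most $C\int_\Omega(1+|\zeta|)\tilde h$.

A flat or sloped target contributes at most $C\varepsilon^nb_Q[h]_Q$ to $|\langle\Lambda,h\rangle|$. This follows from $|\gamma_Q|\le7b_Q$ in the flat case, and from (2.6) and (ii) in the sloped case. That contribution is a measure of total variation at most $C\varepsilon^nb_Q$. By (2.6) and (4.5), a ramp of the second kind contributes at most $C\eta\varepsilon^nb_Q[h]_Q$. Hence (4.7) gives

(4.8) $$\|\Lambda^0\|\le CZ,\qquad\|\Lambda^2\|\le C\eta Z .$$

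Next let $\ell$ be a singular target, or one of the $2n$ affine faces of a ramp of the first kind. Its slope $\kappa$ is at least $\delta$. Let $E\subset3Q$ be the polyhedral set assigned to it. We claim that every line parallel to $\nabla\ell$ meets $E$ in at most $C$ intervals.

Membership in $E$ is determined by the domains of boundedly many targets and ramps, and by the signs of their differences from $\ell$. So only comparisons with ramps of the second kind need attention. They do not occur for a singular target, since all its neighbors are of the first kind.

For a face of a ramp, the line is parallel to a coordinate axis. Along it, $d_{Q'}$ has slopes $-1,0,1$ on three successive intervals. A neighboring ramp of the second kind is constant on the middle interval and at least as steep as $\ell$ on the other two. Its difference from $\ell$ is therefore monotone on each interval, which proves the claim.

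The oscillation of $f(\ell)$ on $E$ is at most $\omega(C\varepsilon\kappa)\le(1+C\kappa)\omega(\varepsilon)$. By (2.5), the claim and the chord estimate,

(4.9) $$|\langle\Lambda_{E,\ell},h\rangle|\le C\,\omega(\varepsilon)(1+\delta^{-1})\,\varepsilon^{n-1}[h]_Q=o(1)\,\varepsilon^{n-1}[h]_Q .$$

For each interior singular cube $Q$, let $\theta_Q$ be the maximum-norm distance to the complement of $\frac14Q$, and put

$$\mu_Q=\theta_Q\,\mathcal H^{n-1}|_{\{\ell_Q=\ell_Q(c_Q)\}}.$$

By (4.6) we may take the open cube $\frac12Q$ as a piece. Since $\ell_Q(c_Q)\in S_0$, every linear combination of the $\mu_Q$ is admissible.

Suppose that $h$ is annihilated by all these measures, and let $Q$ be of the first kind. Then $B'_Q$ contains an interior singular cube. Apply the hyperplane estimate in that cube to $h$ minus its mean on $B_Q$, and use Poincaré's inequality. The mean is then at most $C\varepsilon^{1-n}\int_{B_Q}|\nabla h|$ in modulus. Hence $\varepsilon^{n-1}[h]_Q\le C\int_{B_Q}|\nabla h|$. Summing (4.9), we obtain

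(4.10) $$|\langle\Lambda^1,h\rangle|\le o(1)\|h\|\qquad\text{if }\langle\mu_Q,h\rangle=0\text{ for all interior singular }Q .$$

**Step 5: Convergence.** We show that, for fixed $\eta$ and $\varepsilon\to0$,

(4.11) $$w\to u\ \text{ in }Y,\qquad\limsup|\Lambda^0-\zeta\,dx|(\Omega)\le2n\eta\|\zeta\|_{L^1}.$$

The function $w-u$ is uniformly bounded, and it tends to zero in $L^1$ by (4.2), (4.3) and (4.6). So it tends to zero in $L^p$. Now put

$$e_Q=\varepsilon^{-n}\int_{Q\cap\Omega}|\nabla w-\nabla u|^p,\qquad e_Q'=\varepsilon^{-n}|\Lambda^0-\zeta\,dx|(Q\cap\Omega).$$

By (4.3), (4.5) and Step 4, both are at most $C\eta^{1-p}\sum_{Q'\in N(Q)}(\alpha_{Q'}^p+b_{Q'})$. These bounds are local averages of a fixed summable function, up to constants, so as step functions they are uniformly integrable. It is therefore enough to prove that, for a.e. $x\in\Omega$ and the cube $Q$ containing $x$,

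(4.12) $$e_Q\to0,\qquad\limsup e'_Q\le2n\eta|\zeta(x)| .$$

Write $s=u(x)$, $\xi=\nabla u(x)$ and $\ell(y)=s+\xi\cdot(y-x)$. After discarding a null set, we may assume the following.

- The point $x$ is a Lebesgue point of $\zeta$ and of $1_{\{\nabla u=0\}}$, and an $L^p$ Lebesgue point of $\nabla u$.
- The function $u$ is $L^p$-differentiable at $x$, and $\zeta_-(x)\le\zeta(x)\le\zeta_+(x)$.
- If $\xi\ne0$, then either $s$ is a density point of $S_0$, or $s\notin S_0$ and

(4.13) $$\operatorname{Var}\big(t\mapsto f(t)-f'(s)t;\ [s-r,s+r]\big)=o(r).$$

The last assumption is allowed because the remaining levels form a null set. For the cubes $Q'$ within a fixed multiple of $\varepsilon$ from $x$, which we call nearby, we then have

$$(u)_{Q'}=\ell(c_{Q'})+o(\varepsilon),\quad\xi_{Q'}\to\xi,\quad\operatorname{dist}(s_{Q'},\ell(Q'))=o(\varepsilon),\quad\gamma_{Q'}\to\zeta(x).$$

The ramps occupy at most the fraction $2n\eta$ of $Q$.

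*Case 1: $\xi=0$.* Here $\alpha_{Q'}\to0$, so $e_Q\to0$ by (4.3) and (4.5). Eventually no nearby cube is sloped. If $s\notin S_0$, they are all flat. If $s\in S_0$, then $\zeta(x)=0$. In both cases $\gamma_{Q'}\to\zeta(x)$ gives the bound for $e_Q'$.

*Case 2: $\xi\ne0$.* Suppose first that $s\in S_0$. Each nearby $H_{Q'}$ has length comparable to $\varepsilon$ and lies within $O(\varepsilon)$ of the density point $s$. So all nearby cubes are eventually singular, with $\operatorname{dist}((u)_{Q'},S_0)=o(\varepsilon)$. Thus $\Lambda^0$ vanishes on $Q$, and $e'_Q\to|\zeta(x)|=0$.

If $s\notin S_0$, then $\zeta(x)=f'(s)$, and by (4.13) all nearby cubes are eventually sloped. The bound for $e_Q'$ follows from (2.6) and (4.13).

In both situations the nearby targets equal $\ell+o(\varepsilon)$ on $Q$, and their gradients tend to $\xi$. By (4.6), $w=\ell+o(\varepsilon)$ on $Q$. It remains to estimate the energy on the part $R$ of $Q$ assigned to ramps.

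Every ramp concerned has slope at least $|I_{Q'}|/(\eta\varepsilon)$, which eventually exceeds $2|\xi|$. Along a line normal to one of its faces, its difference from $\ell$ is thus monotone, with derivative at least $|\xi|$ in modulus. This difference is $o(\varepsilon)$ on $R$, so $|R|=o(\varepsilon^n)$.

Furthermore $\int_R|\nabla w|^{p+1}=O(\varepsilon^n)$. For ramps of the first kind the slope is bounded. For those of the second kind, (4.13) gives

$$\int_{I_{Q'}}\kappa^p\,dt=O\big(|I_{Q'}|+\operatorname{Var}(f;I_{Q'})\big)=O(\varepsilon).$$

By Hölder's inequality, $\int_R|\nabla w|^p=o(\varepsilon^n)$. This proves (4.12), and hence (4.11).

**Step 6: Conclusion.** For small $\varepsilon$ we have $w\in O$. Apply Proposition 2.2(b) to the span of the $\mu_Q$. It gives $h$ with $\|h-v\|\le\rho$, $\langle\Lambda,h\rangle\le\beta$, and $\langle\mu_Q,h\rangle=0$ for every interior singular $Q$. By (4.8) and (4.10),

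$$\langle\Lambda^0,v\rangle\le\beta+C\rho Z+\big(C\eta Z+o(1)\big)(\|v\|+\rho).$$

Choose $\eta_k\to0$, and then $\varepsilon_k\to0$ sufficiently fast. By (4.11), $\Lambda^0\to\zeta\,dx$ in total variation. The functionals $\Lambda^0$ are bounded in $Y^*$, and $C^1(\overline\Omega)$ is dense in $Y$, so $\langle\Lambda^0,v\rangle\to\langle\zeta,v\rangle$. This yields (4.1). Q.E.D.
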